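# Do Nearly Independent Views Save Labels?

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-training replaces labels by unlabeled pairs of views that share a label. For halfspaces in $d$ dimensions, one labeled example suffices in polynomial time when the views are exactly independent given the label. Statistically, it suffices under much weaker conditions. Blum and Balcan (2007) asked whether efficient algorithms can follow. We show that for general distributions they cannot, even when the dependence vanishes. Under the subexponential hardness of Learning with Errors, for every $\gamma>0$, polynomial-time learners need more than $d^{1-\gamma}$ labels to gain a constant advantage over guessing. This holds although the maximal correlation and the mutual information between the views, given the label, both tend to zero. It nearly matches the $O(d)$ labels of supervised learning. For statistical-query access to the unlabeled data, we prove the same bound unconditionally at every dependence level $d^{-o(1)}$. Conversely, we give a polynomial-time algorithm that reaches error $\varepsilon$ from one label whenever the maximal correlation is at most a constant times $\varepsilon/d$, with no margin or centering assumption.

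## 1 Introduction

Many semi-supervised and self-supervised methods learn from two views of one object (Blum and Mitchell, 1998; Tosh et al., 2021; HaoChen et al., 2021). Their earliest analysis assumes that the views are independent given the label. Under this assumption, halfspaces are learnable in polynomial time from unlabeled pairs and a single label (Balcan and Blum, 2010).

Exact independence is unrealistic, and later work replaces it by expansion, a spectral gap, or approximate independence. These conditions ensure that a nontrivial classifier which agrees across views is accurate. They do not explain how to find one. Blum and Balcan (2007) posed efficient co-training of linear separators as an open problem, both in general and under weakened independence. We study its most favorable approximate version:

> ***If two views are almost independent given the label, how many labels does an efficient learner need?***

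The answer turns on a comparison. Whitened features capture some of the label's energy, and this energy appears as a rank-one term in their cross-view covariance. For halfspaces, one can always capture energy of order $1/d$, so smaller dependence is harmless. However, the captured energy can sit on rare events, and a vanishing amount of dependence can then cancel it.

We prove three results. **(i)** One label suffices in polynomial time when the conditional maximal correlation is at most a constant times $\varepsilon/d$. **(ii)** Under Learning with Errors (LWE), $d^{1-\gamma}$ labels do not suffice, even with conditional maximal correlation and mutual information at most $(\log d)^{-1/3}$. The labels are noiseless and the learner may be improper. **(iii)** For statistical queries, this lower bound extends to every dependence level $d^{-o(1)}$. On the hard instances, one label suffices statistically and $O(d)$ labels suffice for linear programming. The gap is therefore nearly the largest possible.

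### 1.1 Related Work

**Efficient co-training.** Abney (2002) studied weak dependence between views. Balcan, Blum and Yang (2004) introduced expansion, with an algorithm for classes learnable from positive examples. The closest algorithm is that of Blum and Mansour (2017). It handles a form of weak dependence for homogeneous halfspaces, assuming an inverse-polynomial margin and a center of mass at the origin. We impose neither assumption. Blum and Balcan (2007) report Flaxman's observation that the proper consistency problem is NP-hard. We know of no published lower bound for improper co-training of halfspaces.

**Spectral views of self-supervision.** Kakade and Foster (2007), Lee et al. (2021), Tosh et al. (2021) and HaoChen et al. (2021) derive label savings from the structure of the joint law of the views. Luthra et al. (2026) quantify how well a whitened representation preserves a task by its *captured posterior energy*. We use this quantity, together with a variant of their few-shot argument.

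**Hardness for noisy halfspaces.** Daniely (2016), Diakonikolas and Kane (2022), Diakonikolas, Kane, Manurangsi and Ren (2022) and Tiegel (2023) use low-degree polynomials that decode a pseudorandom label on most inputs. The remaining inputs count as noise. We use such polynomials too, but our two views must always agree. We enforce this by combining key-dependent encryption (Applebaum, Cash, Peikert and Sahai, 2009) with an affine randomized encoding (Applebaum, Ishai and Kushilevitz, 2011).

## 2 Problem Setup

### 2.1 Two Views and Their Dependence

An *instance* is a distribution of $(X,X',Y)\in\{0,1\}^d\times\{0,1\}^d\times\{\pm1\}$ such that $Y=f(X)=f'(X')$ always, for halfspaces $f,f'$. We assume $\Pr(Y=1)\in[1/3,2/3]$.

The maximal correlation of two random variables is the largest correlation between a function of the first and a function of the second. Let $\rho$ be the larger of the two maximal correlations of $(X,X')$ given $Y=1$ and given $Y=-1$. Let $I:=I(X;X'\mid Y)$.

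Within either class, all functions $h,h'$ satisfy
$$\mathbb E(h(X)-h'(X'))^2\ge(1-\rho)\big(\operatorname{Var}h(X)+\operatorname{Var}h'(X')\big).\tag{1}$$
Applied to indicators, (1) shows that the instance is $(1-\rho)$-expanding in the sense of Balcan, Blum and Yang (2004).

### 2.2 Learning from Few Labels

A learner receives $\ell$ independent labeled triples and may draw unlabeled pairs. It outputs a hypothesis, which may be randomized and may read both views. It is *efficient* if learning and evaluation take polynomial time.

Without efficiency, one label suffices whenever $\rho\le1/2$. Choose two halfspaces that agree on a large unlabeled sample and assign at least a quarter of it to each side. By uniform convergence and (1), they are nearly constant on each class. They are therefore close to $Y$ or to $-Y$, and one label decides which.

## 3 Captured Energy and Its Consequences

### 3.1 Every Halfspace Leaves a Trace

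For features $F$, let $\Delta:=\mathbb E[F\mid Y=1]-\mathbb E[F\mid Y=-1]$ and $B(F):=\|\mathbb E[YF(X)]\|^2$. For centered, whitened features and equally likely classes, $B(F)=\|\Delta\|^2/4$ is the captured posterior energy (Luthra et al., 2026). A Forster transform guarantees energy of order $1/d$ without using labels. Write $D:=d+1$.

**Proposition 3.1.** *Given unlabeled samples from any distribution on $\{0,1\}^d$, one can compute in time $\mathrm{poly}(d,\log(1/\tau))$ a map $F:\{0,1\}^d\to\mathbb R^D$ such that, with probability $1-\tau$,*
$$\sup_x\|F(x)\|\le\sqrt D,\qquad \|\mathbb E[FF^\top]\|\le2,\qquad \|\Delta\|\ge\frac1{2\sqrt D}.$$
*The last bound holds for every halfspace label that takes both values.*

### 3.2 One Label at Polynomially Small Dependence

**Theorem 3.2 (Efficient co-training).** *There is a constant $c>0$ such that the following holds for all $\varepsilon\in(0,1/10)$. If $\rho\le c\varepsilon/d$, then a $\mathrm{poly}(d,1/\varepsilon)$-time learner with one labeled example achieves error at most $\varepsilon$ with probability at least $0.8$.*

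The top singular vector of the cross-view covariance gives a weak score on the first view. The algorithm regresses this score on the second view, recomputing the features of Prop. 3.1 on each level set of its current predictor. Level-set boosting is due to Mansour and McAllester (2002); see also Globus-Harris et al. (2023).

## 4 Hardness Under Vanishing Dependence

### 4.1 All Efficient Learners

**Assumption 4.1 (Subexponential LWE).** Let $\sigma\in\{\pm1\}^m$ be uniform. Consider samples $(a,\langle a,\sigma\rangle+e\bmod1)$, with $a$ uniform on $[0,1)^m$ and $e$ Gaussian of width $O(m^{-C})$. For all constants $C>0$ and $\beta<1$, no $2^{O(m^\beta)}$-time algorithm distinguishes these samples from uniform ones with constant advantage.

This follows from the usual subexponential assumption for LWE with polynomial modulus (Diakonikolas, Kane, Manurangsi and Ren, 2022, Assumption 2.4 and Lemma 2.5).

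**Theorem 4.2 (No polynomial label saving).** *Under Assumption 4.1, fix any $\gamma,\varepsilon\in(0,1/2)$. No efficient learner with $d^{1-\gamma}$ labeled examples achieves error at most $1/2-\varepsilon$ with probability at least $\varepsilon$ on all instances satisfying*
$$\rho\le(\log d)^{-1/3},\qquad I\le(\log d)^{-1/3}.$$
*This holds even for exchangeable views with $f=f'$.*

Each view in the hard instance is a list of ciphertexts, which a halfspace decrypts except on a rare event. The plaintext tells the halfspace whether this event occurred in the *other* view, so the two views fail together. The reduction produces this plaintext without knowing it, and the plaintext reveals almost nothing else.

### 4.2 Statistical Queries

A statistical query of tolerance $\tau$ returns $\mathbb E\psi(X,X')$ to within $\tau$, for a chosen $\psi$ with values in $[-1,1]$. In the next result, the learner sees its labeled examples in full and has unlimited computation.

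**Theorem 4.3 (Polynomially small dependence is necessary).** *For all $\gamma\in(0,1/2)$ and $C\ge1$, there is $c>0$ with the following property. For infinitely many $d$, there are a random instance with $\rho,I\le d^{-c}$ and a valid oracle on which every learner with $d^{1-\gamma}$ labeled examples and $d^C$ queries of tolerance $d^{-C}$ has error at least $1/2-o(1)$, with probability $1-o(1)$.*

In particular, no promise of the form $\rho,I\le d^{-o(1)}$ gives a polynomial label saving in this model.

### 4.3 Consequences for Pretraining

For exchangeable views, the two-view operator $\phi\mapsto\mathbb E[\phi(X')\mid X]$ has the centered label as an eigenfunction with eigenvalue $1$. Its other eigenvalues on centered functions are at most $\rho$ in magnitude. The best one-dimensional representation thus determines the label. Efficient pretraining cannot approach it, even with many more dimensions.

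**Corollary 4.4.** *Under Assumption 4.1, fix $\gamma,b\in(0,1/2)$. No efficient algorithm using only unlabeled pairs outputs, with probability $1/2$ on every instance of Thm. 4.2, a map $F$ into $\mathbb R^r$ with $r\le d^{1-\gamma}$, $\|\mathbb E[FF^\top]\|\le1$ and $B(F)\ge b$.*

## 5 Discussion and Limitations

For general distributions, neither expansion nor vanishing conditional dependence gives efficient learners a polynomial label saving. We do not determine the critical dependence between $1/d$ and $d^{-o(1)}$. The LWE bound reaches inverse-polylogarithmic dependence, and the smaller levels are established only for statistical queries. Our lower bounds do not address the centered setting of Blum and Mansour (2017).

## References

- S. Abney. Bootstrapping. ACL 2002.
- B. Applebaum, D. Cash, C. Peikert, A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. CRYPTO 2009.
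- B. Applebaum, Y. Ishai, E. Kushilevitz. How to garble arithmetic circuits. FOCS 2011.
- M.-F. Balcan, A. Blum. A discriminative model for semi-supervised learning. JACM 2010.
- M.-F. Balcan, A. Blum, K. Yang. Co-training and expansion: towards bridging theory and practice. NIPS 2004.
- A. Blum, M.-F. Balcan. Open problems in efficient semi-supervised PAC learning. COLT 2007.
- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC 1994.
- A. Blum, Y. Mansour. Efficient co-training of linear separators under weak dependence. COLT 2017.
- A. Blum, T. Mitchell. Combining labeled and unlabeled data with co-training. COLT 1998.
- A. Daniely. Complexity theoretic limitations on learning halfspaces. STOC 2016.
- I. Diakonikolas, D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. COLT 2022.
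- I. Diakonikolas, D. Kane, P. Manurangsi, L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. arXiv:2207.14266, 2022.
- I. Diakonikolas, D. Kane, C. Tzamos. Forster decomposition and learning halfspaces with noise. arXiv:2107.05582, 2021.
- I. Globus-Harris, D. Harrison, M. Kearns, A. Roth, J. Sorrell. Multicalibration as boosting for regression. ICML 2023.
- J. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS 2021.
- S. Kakade, D. Foster. Multi-view regression via canonical correlation analysis. COLT 2007.
- J. Lee, Q. Lei, N. Saunshi, J. Zhuo. Predicting what you already know helps. NeurIPS 2021.
- A. Luthra, L. Bryant, T. Zhu, T. Galanti. Which tasks survive self-supervised learning? arXiv, 2026.
- Y. Mansour, D. McAllester. Boosting using branching programs. JCSS 2002.
- S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. COLT 2023.
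- C. Tosh, A. Krishnamurthy, D. Hsu. Contrastive learning, multi-view redundancy, and linear models. ALT 2021.
- H. Witsenhausen. On sequences of pairs of dependent random variables. SIAM J. Appl. Math. 1975.

## Appendix A: Proofs

### A.1 Proof of Proposition 3.1

Write $\tilde x=(x,1)$. We use Diakonikolas, Kane and Tzamos (2021, Theorem 1.4 and Proposition 2.4). Given a sample, their polynomial-time algorithm finds a subspace $V$ containing a fraction $\hat p\ge\dim V/D$ of it, and an invertible map $A:V\to V$. Over the sample points in $V$, the vectors $A\tilde x/\|A\tilde x\|$ have second moment $\mathrm{Id}_V/\dim V$, to any inverse-polynomial accuracy. With polynomially many samples, the second moments of $\mathbf 1_V(\tilde x)A\tilde x/\|A\tilde x\|$ converge uniformly over $(V,A)$ to any such accuracy.

Set $F(x)=\sqrt{\dim V/\hat p}\;A\tilde x/\|A\tilde x\|$ for $\tilde x\in V$, and $F(x)=0$ otherwise. Then $\|F\|\le\sqrt D$ and $\frac12\mathrm{Id}_V\preceq\mathbb E[FF^\top]\preceq2\,\mathrm{Id}_V$.

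A halfspace on the cube has a defining affine function that vanishes nowhere on the cube. Hence some unit $w\in V$ satisfies $Y\langle w,F\rangle\ge0$ everywhere. It follows that
$$\langle w,\Delta\rangle=\sum_y\mathbb E\big[|\langle w,F\rangle|\mid Y=y\big]\ge\mathbb E|\langle w,F\rangle|\ge\frac{\mathbb E\langle w,F\rangle^2}{\sqrt D}\ge\frac1{2\sqrt D}.\qquad\blacksquare$$

### A.2 Proof of Theorem 3.2

The algorithm makes polynomially many estimates of polynomially bounded quantities, each to inverse-polynomial accuracy from fresh unlabeled pairs. We condition on all estimates and all calls to Prop. 3.1 succeeding, which has probability at least $0.99$. Function norms are $L^2$ norms.

**A weak score.** Apply Prop. 3.1 to each view, obtaining $F$ and $F'$. With $p=\Pr(Y=1)$, total covariance and Cauchy–Schwarz give
$$\operatorname{Cov}(F(X),F'(X'))=p(1-p)\Delta\Delta'^\top+R,\qquad\|R\|\le2\rho.$$
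The first term has norm at least $1/(18D)$. For small $c$, the top left singular vector $u$ of the estimated covariance therefore satisfies $|\langle u,\Delta\rangle|\ge\|\Delta\|/2$.

Let $Z=\langle u,F(X)\rangle$, $g=\mathbb E[Z\mid X']$ and $g_0=\mathbb E[Z\mid Y]=\alpha+\beta Y$. Since $Y$ is a function of $X'$,
$$|\beta|\ge\frac1{8\sqrt D},\qquad\|g-g_0\|\le2\rho,\qquad|g|\le\sqrt D.$$

**One round.** Put $\varepsilon_0=\varepsilon/100$ and $\xi=(\varepsilon_0/(128D))^2$. Starting from $\pi_0=0$, we maintain a predictor $\pi_t(X')$ with values in a polynomial-size grid in $[-\sqrt D,\sqrt D]$.

Set aside light level sets, of inverse-polynomially small total mass. On every other level set $U$, compute features $F_U$ by applying Prop. 3.1 to the law of $X'$ given $U$. Estimate
$$c_U:=\operatorname{Cov}_U(Z,F_U)=\operatorname{Cov}_U(g,F_U).$$
Define $\pi_{t+1}$ on $U$ by clipping and rounding the estimate of
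$$\mathbb E_UZ+\tfrac12\langle c_U,F_U-\mathbb E_UF_U\rangle.$$
On light sets, put $c_U=0$ and $\pi_{t+1}=0$.

Let $\Phi_t=\|g-\pi_t\|^2$. Expand the square and use $\|\operatorname{Cov}_U(F_U)\|\le2$. Clipping does not increase the error, so
$$\Phi_{t+1}\le\mathbb E\operatorname{Var}_U(g)-\tfrac12\mathbb E\|c_U\|^2+\xi,\qquad\mathbb E\operatorname{Var}_U(g)\le\Phi_t.\tag{2}$$
Here $\xi$ absorbs estimation, rounding and the light sets.

**Progress.** We have $\operatorname{Cov}_U(Y,F_U)=\frac12\operatorname{Var}_U(Y)\Delta_U$, where $\Delta_U$ is the difference of class means on $U$. Let $\bar v=\mathbb E\operatorname{Var}_U(Y)$. Prop. 3.1 and $\|g-g_0\|\le2\rho$ give
$$\mathbb E\|c_U\|\ge\frac{\bar v-\xi}{32D}-3\rho.$$
If $\bar v\ge\varepsilon_0$, this is at least $\varepsilon_0/(64D)$, and (2) gives $\Phi_{t+1}\le\Phi_t-\xi$. If $\bar v<\varepsilon_0$, then (2) gives
$$\Phi_{t+1}\le(|\beta|\sqrt{\varepsilon_0}+2\rho)^2+\xi\le4\beta^2\varepsilon_0.$$
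Since $\Phi_0\le D$, the second case occurs within $T=\lceil D/\xi\rceil+1$ rounds, and its bound persists afterwards. Thus $\|\pi_T-g_0\|\le3|\beta|\sqrt{\varepsilon_0}$.

**Thresholding.** By balance, $g_0-\mathbb EZ=\beta(Y-\mathbb EY)$ has magnitude at least $2|\beta|/3$. Threshold $\pi_T$ at an estimate of $\mathbb EZ$ accurate to $1/(24\sqrt D)$. The result differs from $\operatorname{sign}(\beta)Y$ only where $|\pi_T-g_0|\ge|\beta|/3$. This event has probability at most $81\varepsilon_0\le\varepsilon$. The labeled example then gives the right sign with probability at least $1-\varepsilon$. ∎

### A.3 Tools for the Lower Bounds

**Lifting.** Both constructions have raw views $(j,x)$, where $j\in[k]$ is a *block* and $x$ is a bit string. The label is the sign of a low-degree polynomial $p_j(x)$. Let $d_0$ count the multilinear monomials up to that degree. Write the monomials of $x$ in the $j$-th of $k$ segments of length $d_0$, with zeros elsewhere. This map is injective and makes the label a halfspace in dimension $d=kd_0$.

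We take $J=\lceil2/\gamma\rceil$ and $k=d_0^J$, so that $\ell\le d^{1-\gamma}\le k^{1-\gamma/2}$. For independent uniform blocks,
$$\Pr(\text{some block contains more than }J\text{ labeled views})\le k(2\ell/k)^{J+1}=o(1).\tag{3}$$

**Lemma A.1.** *Let a joint law with marginals $\mu,\nu$ be a sum $P_0+P_1+P_2$ of nonnegative measures. Suppose $P_0$ is a product measure, the first marginal of $P_1$ is at most $\epsilon\mu$, and the second marginal of $P_2$ is at most $\epsilon\nu$, where $\epsilon\le1/4$. Then the maximal correlation is at most $4\sqrt\epsilon$.*

*Proof.* Let $\phi,\psi$ have mean zero and variance one. Cauchy–Schwarz gives $|\int\phi\psi\,dP_i|\le\sqrt\epsilon$ for $i=1,2$. Also $|\int\phi\,dP_0|=|\int\phi\,d(P_1+P_2)|\le\sqrt{2\epsilon}$, and likewise for $\psi$. The product measure $P_0$ has mass at least $1/2$, so $|\int\phi\psi\,dP_0|\le4\epsilon\le2\sqrt\epsilon$. ∎

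We also use three standard facts.

1. Processing the two variables independently increases neither maximal correlation nor mutual information.
2. For independent pairs, the maximal correlation of the concatenations is the largest of the individual ones (Witsenhausen, 1975).
3. Suppose a joint law is within total variation $\epsilon\le1/6$ of a product law, and one variable takes at most $M$ values. Then the mutual information is $O(\epsilon\log(M/\epsilon))$. This follows by applying Fano's continuity bound for entropy to the conditional laws.

### A.4 Proof of Theorem 4.2

Let $m$ be the LWE dimension and $n=\lceil m\log^3m\rceil$. All inequalities are for large $n$. Fix an odd $K=\Theta(n^{1/100})$ and an odd multiple $q$ of $K$ in $[n^{50},2n^{50}]$. Put
$$N=K^2,\qquad L=\lceil n/K\rceil,\qquad M=L^2+\tfrac12,\qquad\delta=n^{-3/4},\qquad\eta=e^{-n^{1/10}}.$$

**Discrete samples.** Use Assumption 4.1 with $C=52$. Multiply each sample by $q$ and round to the nearest integers. This gives LWE samples modulo $q$ whose noise is independent of the rounded vector $a$. By symmetry of the rounding errors, the noise law does not depend on $\sigma$.

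The noise lies in $[-n,n]$ except with probability $e^{-n}$. Let $\chi$ be its law conditioned on this event. Since $q$ is odd, the map $(a,b)\mapsto(2a,b+\sum_ia_i)$ lets us take $\sigma\in\{0,1\}^m$. Uniform samples remain uniform.

**Keys and states.** Each block $j$ has keys $s_{j,1},\dots,s_{j,N}\in\{0,1\}^n$. Fix them arbitrarily for now.

Represent $\mathbb Z_q$ by the integers in $(-q/2,q/2)$. The *tag* of $a$ is the integer nearest to $Ka/q$. Tags divide $\mathbb Z_q$ into $K$ intervals of equal size, called *cells*. The *core* of a cell omits $n^{26}$ integers at each end.

A *state* is $\omega=(j,t_1,\dots,t_N)$, where each $t_i$ is a vector of $n$ tags. Define
$$v_i=\langle t_i,s_{j,i}\rangle,\qquad w=(v_i-v_N)_{i<N},\qquad Q=\|w\|^2.$$
Then $\|w\|_\infty\le Kn$, and $Q\le n^3$ is an integer. Call the state

- *admissible* if $|\sum_iv_i|\le NKL$;
- *good* if $Q<M$, and *bad* otherwise;
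- *typical* if $Q\le\delta M$.

By Hoeffding's inequality, a uniform state is inadmissible with probability at most $2e^{-2NL^2/n}\le2e^{-2n}$. It is atypical with probability at most $2N\exp(-\delta n/(2K^6))$. Let $\Omega$ be the uniform law on admissible states. Under $\Omega$, atypical states, which include the bad ones, have mass at most $\eta$.

**Hints.** Draw a real $\mu\in[n^{15},n^{18}]$, integers $\tau_1,\dots,\tau_{N-1}\in[-n^{13},n^{13}]$, and an integer $\zeta\in[-n^{14},n^{14}]$, all uniformly and independently. Let $\lambda=\lfloor\sqrt\mu\rfloor$. The *hint about $\omega$* is the vector $h\in\mathbb Z^N$ given by
$$h_i=\lambda w_i+\tau_i\quad(i<N),\qquad h_N=\lfloor\mu M\rfloor+\zeta+2\lambda\langle\tau,w\rangle+\|\tau\|^2.\tag{4}$$
Only the integer $\lfloor2M\mu\rfloor$ needs to be sampled. Write $H_\omega$ for the law of $h$, and call $r=\mu(M-Q)$ its *level*.

A *dummy hint*, with law $H_-$, draws its level $r$ uniformly from $[-n^{21},-n^{15}/2]$. It then uses (4) with $\lambda=0$ and with $\lfloor r\rfloor$ in place of $\lfloor\mu M\rfloor$.

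All hints satisfy $\|h\|_\infty\le n^{27}$. For a fixed state and fixed randomness, $n^2h_i$ is an integer affine function of the key bits, and its linear coefficients have $\ell_1$ norm at most $n^{26}$.

Let $\operatorname{dec}(h)=h_N-\sum_{i<N}h_i^2$.

**Lemma A.2.** *There is a nonnegative measure $S$ of mass at least $1-2\delta$ such that:*

*(a) $\operatorname{dec}(h)\ge n^{14}$ for hints about good states, and $\operatorname{dec}(h)\le-n^{14}$ for all other hints.*

*(b) $H_\omega\ge S$ for typical $\omega$.*

*(c) Every $H_\omega$ is a sum $H^1_\omega+H^2_\omega$ of nonnegative measures, where $H^2_\omega$ has mass at most $2\delta$. Moreover, $H^1_\omega\le n^4S$ for good $\omega$, and $H^1_\omega\le n^4H_-$ for bad $\omega$.*

*Proof.* Equation (4) gives $\operatorname{dec}(h)=\lfloor\mu M\rfloor-\lambda^2Q+\zeta$. Since $0\le\mu-\lambda^2\le2n^9$, this differs from $\lfloor r\rfloor+\zeta$ by at most $n^{13}$. For dummy hints the two are equal. Part (a) follows because $|r|\ge n^{15}/2$.

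Given the state and the level, $(\tau,\zeta)\mapsto h$ is injective. Since $|\lambda w_i|\le n^{11}$, its image contains
$$\{h:\ |h_i|\le n^{13}-n^{11}\ (i<N),\quad|\operatorname{dec}(h)-\lfloor r\rfloor|\le n^{14}-n^{13}\}.$$
So the conditional law of the hint dominates a measure $S_r$ that depends only on $r$ and has mass at least $1-2/n$. The same holds for dummy hints. Define
$$S=\frac1{n^{18}M}\int_{\mathcal R}S_r\,dr,\qquad\mathcal R=[n^{15}M,(1-\delta)n^{18}M].$$
Its mass is at least $1-2\delta$. For typical $\omega$, the level has density at least $1/(n^{18}M)$ throughout $\mathcal R$. This proves (b).

For every $\omega$, the level has density at most $3n^{-18}$. If $\omega$ is good, the level lies outside $\mathcal R$ with probability at most $\delta+O(1/n)$, because $M\le n^2$. In this case take $H^1_\omega=\mathbb E[S_r\mathbf 1_{r\in\mathcal R}]$. If $\omega$ is bad, the level lies in the range of the dummy level, whose density is at least $n^{-21}$. In this case take $H^1_\omega=\mathbb E[S_r]$. Both choices satisfy (c). ∎

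**The instance.** Draw a uniform sign $Y_0$ and states $\omega,\omega'\sim\Omega$, independently. If $Y_0=1$, draw $h\sim H_{\omega'}$ and $h'\sim H_\omega$ independently. Otherwise draw two independent dummy hints. Set $Y=1$ exactly when $Y_0=1$ and both states are good. Then $\Pr(Y\ne Y_0)\le\eta$.

The first view is generated from $(\omega,h)$. For each $i\le N$, draw $A_i$ uniformly from the product of the cores specified by $t_i$, and set
$$b_i=\langle A_i,s_{j,i}\rangle+n^2h_i+e_i\bmod q,\qquad e_i\sim\chi.\tag{5}$$
The raw view consists of $j$ and the binary digits of all $t_i,A_i,b_i$. The second view is generated independently from $(\omega',h')$ in the same way.

**The label is a halfspace.** Let $z_i=(b_i-\langle A_i,s_{j,i}\rangle)/q$, computed over the reals. It differs from an integer by $(n^2h_i+e_i)/q$. Also $|z_i|\le n$ and $|z_i+v_i/K|\le L$.

Let $g$ be the Taylor polynomial of $\sin(2\pi z)/(2\pi)$ of degree $120L$. Its error on $[-3L,3L]$ is at most $2^{-L}$. Let $T_R$ be the Chebyshev polynomial of degree $R=\lceil L\log^2n\rceil$. Define
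$$\hat h_i=qg(z_i)/n^2,\qquad p_j=\operatorname{dec}(\hat h)-T_R(Q/M).$$
This polynomial has degree at most $2R$ in the bits of the view.

Suppose $Q\le2M$. Each $v_i$ is then within $4L$ of the average of the $v_i$, so admissibility gives $|z_i|\le3L$. Using $|\sin x-x|\le|x|^3/6$, we get $|\hat h_i-h_i|\le1$. Since $|h_i|\le2n^{13}$ for $i<N$, it follows that $|\operatorname{dec}(\hat h)-\operatorname{dec}(h)|\le n^{14}/2$.

Recall that $T_R(y)\ge\frac12(y+\sqrt{y^2-1})^R$ for $y\ge1$. There are three cases.

- If $Q<M$, then $|T_R(Q/M)|\le1$, so $p_j$ has the sign of $\operatorname{dec}(h)$.
- If $M<Q\le2M$, then $Q\ge M+\frac12$ and $T_R(Q/M)\ge\frac12(1+M^{-1/2})^R$. This is superpolynomial in $n$, so $p_j<0$.
- If $Q>2M$, then $T_R(Q/M)\ge3^R/2$, while $|\operatorname{dec}(\hat h)|\le n^{O(L)}$. Again $p_j<0$.

By Lemma A.2(a), $p_j>0$ exactly when $Y=1$, and the same holds for the second view. Lifting gives an exchangeable instance with $f=f'$ and
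$$L\le\log_2d=O(L\log^3n)=o(m^{0.995}).\tag{6}$$

**Dependence in the positive class.** By data processing, it suffices to study the dependence between $(\omega,h)$ and $(\omega',h')$. Given $Y=1$, the pairs $(\omega',h)$ and $(\omega,h')$ are independent. Each has law $\Pi(\omega)H_\omega(h)$, where $\Pi$ is $\Omega$ conditioned on goodness.

Decompose this law as follows.

- $P_0$ uses $S$ on typical states. It is a product measure.
- $P_1$ uses $H_\omega-S$ on typical states and $H^2_\omega$ on the others. Its state marginal is at most $2\delta\Pi$.
- $P_2$ uses $H^1_\omega$ on atypical states. Its hint marginal is at most $2\eta n^4S$, whereas the full hint marginal is at least $S/2$.

Lemma A.1 with $\epsilon=2\delta$, followed by tensorization, bounds the maximal correlation by $O(\sqrt\delta)$. The law is also within $O(\delta)$ of a product, and hints take $n^{O(N)}$ values. Hence the mutual information is $O(\delta N\log n)$.

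**Dependence in the negative class.** Up to normalization, the law given $Y=-1$ is
$$(\Omega\otimes H_-)\otimes(\Omega\otimes H_-)+E_1+E_2.$$
Here $E_1$ is the measure $\Omega(\omega)\Omega(\omega')H_{\omega'}(h)H_\omega(h')$ restricted to bad $\omega'$. The measure $E_2$ is its restriction to good $\omega'$ and bad $\omega$.

In $E_1$, split $H_{\omega'}$ by Lemma A.2(c). The first piece has $(\omega,h)$-marginal at most $\eta n^4\,\Omega\otimes H_-$. The second has $(\omega',h')$-marginal at most $2\delta$ times that of $E_1$. In $E_2$, split $H_\omega$ to obtain the same bounds with the views exchanged.

Lemma A.1 again gives maximal correlation $O(\sqrt\delta)$. The law is within $2\eta$ of a product on $2^{\mathrm{poly}(n)}$ points, so its mutual information is at most $\eta\,\mathrm{poly}(n)$. Combining the two classes gives $\rho,I\le n^{-1/3}\le(\log d)^{-1/3}$.

**Simulating the labeled sample.** Suppose a learner as in the theorem exists. We construct an LWE distinguisher. In the simulation we drop the conditioning on admissibility and on bounded noise, keeping the definition of $Y$. By (6), this changes the law of $\mathrm{poly}(d)$ examples by $o(1)$.

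Draw uniform provisional keys $s^0$ and use them to generate the labeled sample. Abort if some block contains more than $J$ labeled views. By (3), this has probability $o(1)$.

The blocks, tags and vectors $A_i$ in this sample are independent of the keys. Given them, the likelihood of the sample depends on each key only through its inner products with at most $2J$ known vectors, namely the relevant $A_i$ and $t_i$.

Split each key into $4m$ groups of at least $\log^2n$ coordinates. The *signature* of a group is its list of partial inner products with those vectors. It takes $n^{O(J)}$ values. Given the labeled sample and all signatures, the groups are independent, and each is uniform among the patterns with its signature. Draw a second collection of keys $s^1$ from this conditional law. Each group has $O(\log^3 n)$ coordinates, so enumeration takes time $\mathrm{poly}(d)$.

Call a group *active* if $s^0$ and $s^1$ differ on it. Given the known vectors, groups are independently inactive with probability at most $n^{O(J)}2^{-\log^2n}\le1/4$. So every key has at least $m$ active groups, except with probability $kNe^{-c'm}=o(1)$ for a constant $c'>0$. Abort otherwise.

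Now define the true keys implicitly. For $a\le m$, use $s^{\sigma_a}$ on the $a$-th active group of each key, and use $s^0$ elsewhere. For fixed $\sigma$, exchanging $s^0$ and $s^1$ on the groups with $\sigma_a=1$ preserves their conditional law. Apart from aborts, the true keys are therefore uniform, and the labeled sample has the correct law given them.

Every key now has the form $s=s^0+G\sigma$. The known matrix $G$ has $m$ nonzero columns with disjoint supports and entries in $\{0,\pm1\}$. This has two consequences.

1. A challenge sample $(a,b)$ yields a sample for any chosen key. Draw $\bar A$ uniformly subject to $G^\top\bar A=a\bmod q$, and set $\bar b=b+\langle\bar A,s^0\rangle$. Uniform samples remain uniform.
2. Every key bit is a known constant, some $\sigma_a$, or some $1-\sigma_a$, and every index $a$ occurs in every key. So an affine function of all keys can be rewritten as an affine function of any one key, without increasing the $\ell_1$ norm of its linear coefficients.

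**Simulating unlabeled pairs.** Draw $Y_0$, two blocks, and the randomness of the two hints. For each view and each $i\le N$, obtain a fresh sample $(\bar A_i,\bar b_i)$ for its key $s_{j,i}$. Let $t_i$ be the tags of $\bar A_i$. This fixes both states. By (4) and the second consequence, we can write
$$n^2h_i=\langle\alpha_i,s_{j,i}\rangle+c_i,\qquad\|\alpha_i\|_1\le n^{26},$$
with $\alpha_i$ and $c_i$ known. Set $A_i=\bar A_i-\alpha_i$ and $b_i=\bar b_i+c_i\bmod q$. Accept if, in both views, every coordinate of every $A_i$ lies in the core specified by its tag. Otherwise restart, allowing at most $n$ attempts.

Condition on $Y_0$, the states and the hint randomness. The shifts $\alpha_i$ are then fixed, and the $\bar A_i$ are independent and uniform on their cells. The acceptance probability is exactly
$$(1-2n^{26}K/q)^{2Nn}\ge1/2,$$
whatever the conditioned values. The accepted vectors are uniform on their cores.

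For an LWE challenge, (5) holds, so the accepted pair has the required law. For a uniform challenge, all $b_i$ are independent and uniform, so the accepted pair is independent of $Y_0$.

**The distinguisher.** Run the learner within its time bound, and compare its predictions with $Y_0$ on $n$ fresh simulated pairs. Accept if the agreement is at least $1/2+\varepsilon/2$. An LWE challenge is accepted with probability at least $\varepsilon-o(1)$, and a uniform challenge with probability $o(1)$. By (6), the running time is $\mathrm{poly}(d)\le2^{m^{0.995}}$. This contradicts Assumption 4.1. ∎

### A.5 Proof of Theorem 4.3

Let $n$ be a large multiple of $4$, let $\kappa>0$ be a small constant, and put $r=\lceil\kappa n\rceil$ and $\eta=e^{-\kappa^2n}$.

Choose a code $\mathcal C\subset\{0,1\}^n$ of $\lfloor e^{n/200}\rfloor$ words of weight $n/2$, with pairwise distance at least $n/4$. Random words work, since a given pair fails with probability at most $e^{-n/16}$. Each block $j$ receives an independent uniform key $s_j\in\mathcal C$. For a raw view $(j,x)$ with $x\in\{0,1\}^n$, put $z=\langle s_j,x\rangle-n/4$.

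**A filter.** Define $\phi(0)=0$ and, for nonzero integers $t$,
$$\phi(t)=\frac{2\sin(\pi t/2)}{\pi t}\left(\frac{\sin(t/r)}{t/r}\right)^r.$$
Its Fourier series $\hat\phi$ is the square wave $\operatorname{sign}(\cos\xi)$ convolved with the law of an average of $r$ uniform variables on $[-1,1]$. Hence $|\hat\phi|\le1$, and $\hat\phi=1$ on $[-1/2,1/2]$.

The sequence $\phi$ is symmetric and vanishes on even integers, and $\sum_{|t|\ge3r}|\phi(t)|\le3^{-r}$. On odd $t\in(0,3r)$, it alternates in sign and decreases in magnitude. Its sum over any interval thus lies within $3^{-r}$ of $[-2/(3\pi),4/\pi]$, and so in $[-1/4,4/3]$.

Let $E$ be the set of even integers in $[-6r,6r]$, and define
$$a=\mathbf 1_E,\qquad b=a*\phi,\qquad h=a-b,\qquad u=1-h.$$
Then $b$ vanishes on even integers and takes values in $[-1/4,4/3]$. For odd $|z|\le3r$, we have $|b(z)-1|\le3^{-r}$. For uniform $x$, the integer $z$ is even with probability $1/2$, and $\Pr(|z|>3r)\le\eta$.

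**The instance.** Use primes for evaluation at the second view. Relative to the uniform law on pairs, take the density proportional to
$$p=2aa'+uu'-2bb'=1+h(2a'-u')+(2b-1)h'.\tag{7}$$
On $E$, both $u$ and $b$ vanish. Off $E$, we have $u>0$ and $\theta:=b/u\in[-1/3,4/7]$. Thus $p=2$ on $E\times E$, $p=uu'(1-2\theta\theta')>0$ on $E^c\times E^c$, and $p=0$ elsewhere.

Let $Y=1$ exactly when $z\in E$. The two views always agree, and $Y$ is the sign of $\frac12-\prod_{i\in E}(z-i)^2$. This polynomial has degree at most $13\kappa n$. After lifting, $d\le2^{(J+1)H_2(13\kappa)n}$, where $H_2$ is binary entropy. Choose $\kappa$ so small that $d^{2C}\le e^{n/1000}$.

**Near-orthogonality.** Write $h_s(x)=h(\langle s,x\rangle-n/4)$. The transform $\hat h=\hat a(1-\hat\phi)$ is bounded by $n$ and vanishes on $[-1/2,1/2]$. For $1/2\le|\xi|\le\pi$, a uniform bit $x_i$ satisfies $|\mathbb Ee^{\mathrm i\xi x_i}|\le\cos(1/4)\le e^{-1/32}$. Fourier inversion therefore gives, for distinct $s,s'\in\mathcal C$,
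$$|\mathbb Eh_s|\le ne^{-n/64},\qquad|\mathbb Eh_sh_{s'}|\le n^2e^{-n/128}.$$
By (7), the normalizing constant is $1+O(ne^{-n/64})$. It is the same for all pairs of keys, so the blocks are independent and uniform. Also $\Pr(Y=1)=1/2+o(1)$.

The Gram matrix of the $h_s$ has norm at most $2$. As in Blum et al. (1994), this gives
$$\sum_{s\in\mathcal C}\langle\psi,h_s\rangle^2\le2\qquad\text{whenever }|\psi|\le1.\tag{8}$$

**Dependence.** Given $Y=1$, the views are independent. For the negative class, let $\nu$ have density proportional to $u$, and let $\bar\theta=\mathbb E_\nu\theta$. The ratio of the joint law to the product of its marginals is
$$1-\frac{2(\theta-\bar\theta)(\theta'-\bar\theta)}{(1-2\bar\theta\theta)(1-2\bar\theta\theta')}.$$
Each factor in the denominator is at least $17/49$, and each marginal is at most a constant times $\nu$. Outside a set of $\nu$-mass $O(\eta)$, we have $\theta=1/2+O(3^{-r})$. The $\chi^2$ divergence is therefore $O(\eta^2)$. It bounds both $\rho^2$ and $I$, so $\rho,I\le d^{-c}$ with $c=\kappa^2$.

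**Labeled examples.** Condition on the blocks of the labeled sample. By (3), we may assume that each contains at most $J$ views. Reveal also the value $z$ of every labeled view. The keys are then independent, and $s_j$ is uniform on the set $\mathcal C_j$ of consistent codewords.

If the labeled views were uniform, then $\mathbb E[1/|\mathcal C_j|]\le n^J/|\mathcal C|$, because the revealed values split $\mathcal C$ into at most $n^J$ classes. At most $J$ pairs touch block $j$, and each has bounded density. Hence $\mathbb E[1/|\mathcal C_j|]=O(n^J/|\mathcal C|)$ under the true law.

**Queries.** Run the learner with every query answered by its mean under the uniform law. Its queries and its output then depend only on the labeled sample and its own coins. By (7), the error of the answer to a query $\psi$ is at most
$$O(ne^{-n/64})+\frac3k\sum_j\Big(\mathbb E_{X'}\big|\langle\psi((j,\cdot),X'),h_{s_j}\rangle\big|+\mathbb E_X\big|\langle\psi(X,(j,\cdot)),h_{s_j}\rangle\big|\Big),$$
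with $X,X'$ uniform. By (8), each term inside the sum has conditional mean at most $\sqrt{2/|\mathcal C_j|}$. The expected error is thus $O(n^{J/2}e^{-n/400})$.

By Markov's inequality and $d^{2C}\le e^{n/1000}$, all $d^C$ answers are within tolerance with probability $1-o(1)$. The oracle gives the uniform answer whenever it is valid, and the true mean otherwise.

Finally,
$$pY=2(ha'+bh')+(4bb'-uu').$$
The last term has $L^1$ norm $O(\eta)$, because $u=2b+O(3^{-r})$ for $|z|\le3r$. Apply the preceding estimate to the mean prediction of the output hypothesis. Its correlation with $Y$ has expected absolute value $o(1)$, which proves the theorem. ∎

### A.6 Proof of Corollary 4.4

We use a squared-loss version of the few-shot argument of Luthra et al. (2026). Given such an $F$, estimate $w=\mathbb E[YF]$ by its empirical mean $\hat w$ on $\ell=\lfloor d^{1-\gamma/2}\rfloor$ labeled examples. Then $\mathbb E\|\hat w-w\|^2\le r/\ell=o(1)$. With probability $1-o(1)$,
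$$\mathbb E(Y-\langle\hat w,F\rangle)^2\le1-B(F)+\|\hat w-w\|^2\le1-b/2.$$
Clip the score to $[-1,1]$ and predict a random sign with that mean. By Cauchy–Schwarz, the error is at most $\frac12\sqrt{1-b/2}$. This contradicts Thm. 4.2 with $\gamma/2$ in place of $\gamma$. ∎
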